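# Pareto-Optimal Prices from Staggered Quotas on Price Changes in Arbitrary Finite Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu and Kim showed, in one duopoly model of mobile network operators (MNOs), that limiting the number of price changes ends a price war at a Pareto-optimal point. We show that a suitable limit achieves this for any number of MNOs and any profit functions. We assume finitely many price levels (at least three), commonly known profits that depend on the final prices, and a fixed tie-breaking rule. The regulator gives each MNO a quota of changes, polls the MNOs in an order with rights of reply, and fixes the prices once nobody wants to move. If the quotas grow fast enough from one MNO to the next, every subgame-perfect equilibrium ends at the same prices, which are Pareto-optimal for the MNOs. The required growth is not explicit, but it depends only on the numbers of MNOs and price levels. Equal quotas can fail. We also give a rule based on rounds with an explicit limit, whose order is the best possible for a duopoly among rules that regulate timing alone. Finally, in the Yu–Kim demand model with many small MNOs and a fine price grid, both rules leave users almost no surplus.

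**Index Terms**—Price competition, regulation, subgame-perfect equilibrium, Pareto-optimality, preplay negotiation.

## I. Introduction

### A. Price Wars and the Regulator's Information

MNOs revise their effective prices often, largely through handset subsidies. Yu and Kim [1] explain these movements with the congestion model of Walrand [2]. Two MNOs undercut each other until one of them jumps to a high price, and the cycle starts again. Their remedy is to limit the number of price changes. In their model, this produces an equilibrium that is Pareto-optimal for the two MNOs.

The remedy is attractive because a regulator can count price changes without knowing demand, costs or capacities. Its justification, however, rests on explicit best responses for two MNOs and uniformly distributed users. A regulator that does not know the demand model needs a guarantee that does not depend on it.

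### B. Limits on Price Changes

In [1], the limit is modeled as a fixed sequence of turns, so only the last turn of each MNO matters. This fails in simple markets (Section III). A real quota works differently. An MNO may save a change and use it to answer a rival, or spend its changes in order to commit itself. The remaining quotas then become part of the competition.

We ask whether such quotas can guarantee Pareto-optimality in every market. The answer is yes, provided that they are sufficiently unequal and the MNOs are polled in a suitable order.

### C. Related Work

Revisable announcements can produce cooperation in particular games. Kalai [3] shows this for the prisoner's dilemma, and Bhaskar [4] for duopoly pricing. Attanasi et al. [5] study proposals that become binding when confirmed.

The closest model is Willson's version [6] of the theory of moves [7]. Two players alternate until both pass or a limit on the total number of moves is reached. Willson proves that the outcome is eventually periodic in that limit, and obtains Pareto-optimality in the usual case, in which it settles down. Our last step, from a settled outcome to a Pareto-optimal one, parallels his. Our main task is to prove that the outcome always settles, for any number of players.

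Brams and Ismail [8] show that every finite game has some Pareto-optimal nonmyopic equilibrium. Hargreaves Heap and Ismail [9] obtain Pareto-optimality from every starting point by forbidding players to settle on outcomes that harm others. We need no restriction that refers to payoffs.

Other work gives the players additional instruments, such as bids for the right to move [10] or side payments [11]. Arieli et al. [12] study sequential irrevocable commitments, with a positive result for two players and an impossibility result for larger groups. Xiong [13] proves that a suitably designed commitment protocol can always achieve Pareto efficiency.

The existence of some efficient protocol is therefore not our claim, and our rule based on rounds is close in spirit to [3]–[5]. To our knowledge, the new point is that counting each player's changes of its own action is enough.

### D. Main Contribution of This Paper

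The first three results below concern $n$ MNOs with $K\ge3$ price levels, under the assumptions of Section II.

- *Quotas for every market*: There are quotas, depending only on $n$ and $K$, under which our polling order gives a unique outcome that is Pareto-optimal for the MNOs, whatever the profit functions and initial prices (Proposition 1). This is the main result.
- *Failure of equal quotas*: If two MNOs have the same quota and may always answer each other, some market remains at dominated prices, however large that quota is (Proposition 2).
- *Number of changes*: If unused opportunities expire after each round, $(2n+1)K^n$ rounds suffice, and $2K$ suffice for a duopoly (Propositions 3 and 4). Every timing regulation that works in all markets must allow some MNO at least $K/2$ changes (Proposition 5).
- *Effect on users*: In the demand model of [1], these rules drive user welfare to zero when capacity is divided among many MNOs and the price grid is fine (Proposition 6).

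Sections II and III set out the model and the MNO's problem. Section IV treats quotas, Section V the number of changes, and Section VI user welfare. Section VII concludes.

## II. System Model

There are $n\ge2$ MNOs. Each posts one of $K\ge 3$ price levels, numbered $1,\dots,K$. Let $P=\{1,\dots,K\}^n$. A *market* is a list of arbitrary profit functions $u_i:P\to\mathbb R$. The MNOs know the market and observe all moves. The regulator knows only $n$ and $K$.

A "price level" can be any action, so every finite normal-form game is included. A player with fewer than $K$ actions can be given copies of one of them.

MNO $i$ ranks price vectors by its own profit. It breaks ties by total profit, much as in [10], and then by a fixed order. This gives a strict ranking $\succ_i$ of $P$. We write $\operatorname{best}_i S$ for its top element in a set $S$.

A vector is *Pareto-optimal* if no other vector gives every MNO at least as much profit and some MNO more. Define

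$$D(z)=\{d\in P:\ d\succ_i z\text{ for all }i\}. \tag{1}$$

If $D(z)$ is empty, then $z$ is Pareto-optimal. Our positive results show that $D(z)$ is empty using only the strictness of the rankings. Under any other fixed tie-breaking rule, they therefore still exclude a vector that gives all MNOs more profit.

Play starts from a given vector of posted prices. A polled MNO either keeps its price or changes it to a different level. In a *timing regulation*, the next MNO to be polled and the decision to stop depend only on who has been polled and who has changed. The number of polls is bounded. When the regulator stops, the posted prices become final and determine the profits.

## III. Mobile Network Operator's Optimization Problem

A timing regulation defines a finite game of perfect information. Since the rankings are strict, backward induction shows that all pure subgame-perfect equilibria end at the same vector. We call it the *outcome*.

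Let $h$ be a record of polls and of keep/change decisions. Let $V_h(p)$ be the outcome after $h$ when the posted prices are $p$. If the regulator stops at $h$, then $V_h(p)=p$. If it polls MNO $i$, then

$$V_h(p)=\operatorname{best}_i\Big(\{V_{h,\text{keep}}(p)\}\cup\{V_{h,\text{change}}(c,p_{-i}):c\ne p_i\}\Big). \tag{2}$$

A fixed sequence of turns is not enough for Pareto-optimality. Consider the market

$$u_i(p)=\sum_{m=1}^{n-1}K^m p_{i+m}-p_i, \tag{3}$$

with indices modulo $n$. Each MNO ranks vectors lexicographically. It first prefers higher prices of its rivals, in a fixed order, and then a lower price of its own.

If every MNO is polled in a fixed sequence and is always free to change, each chooses level 1 at its last turn. Yet all of them prefer $(2,\dots,2)$. The stopping decision must therefore respond to the MNOs' moves.

## IV. Quota Regulation: Convergence of Prices

### A. Quotas with Rights of Reply

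MNO $i$ receives a quota of $N_i$ changes. Define polling lists by

$$w_1=(1),\qquad w_j=(w_{j-1},\,j,\,w_{j-1}).$$

Thus $w_2=(1,2,1)$ and $w_3=(1,2,1,3,1,2,1)$. Whenever an MNO has declined to move, all MNOs with lower indices are asked again.

The *quota regulation* polls along $w_n$ and skips MNOs whose quotas are exhausted. After any change, it restarts the list. If it completes the list without a change, the prices become final.

The proof removes the MNOs one at a time, so we need notation for the first $j$ of them. A *$j$-state* is a list $s=(p_1,b_1;\dots;p_j,b_j)$ of prices and remaining quotas. If $b_i\ge1$, let $s^{i,c}$ be $s$ with $(p_i,b_i)$ replaced by $(c,b_i-1)$.

Let $F$ be any map from $j$-states to $P$. For $i\le j$ with $b_i\geq 1$, put

$$X_i=\operatorname{best}_i\{F(s^{i,c}):c\ne p_i\},\qquad f_i(x)=\operatorname{best}_i\{x,X_i\}. \tag{4}$$

If $b_i=0$, let $f_i$ be the identity. Define maps from $P$ to $P$ by

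$$\Psi_0=\mathrm{id},\qquad \Psi_i=\Psi_{i-1}\circ f_i\circ\Psi_{i-1}. \tag{5}$$

We write $\Psi_i^{F,s}$ when the dependence on $F$ and $s$ matters. We call $F$ *consistent* if $F(s)\in\operatorname{Im}\Psi_j^{F,s}$ for every $j$-state $s$.

Let $V(s)$ be the outcome from the start of the list in the $n$-state $s$, whose prices are $p$. With $F=V$, the vector $X_i$ is what MNO $i$ obtains from its best change. Applying (2) along the list gives

$$V(s)=\Psi_n^{V,s}(p). \tag{6}$$

In particular, $V$ is consistent. The first lemma explains the choice of the polling list.

**Lemma 1**: *For any $F$, any $j$-state $s$ and $1\le i\le j$, the following hold.*

*(a) $\operatorname{Im}\Psi_i\subseteq\operatorname{Im}\Psi_{i-1}$.*

*(b) $\Psi_i$ fixes every point of its image.*

*(c) If $b_i\ge1$ and $X_i\in\operatorname{Im}\Psi_{i-1}$, then $x\succeq_i X_i$ for all $x\in\operatorname{Im}\Psi_i$.*

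**Proof**: Part (a) follows from (5). We prove (b) and (c) by induction, noting that (b) holds for $\Psi_0$. If $b_i=0$, then $\Psi_i=\Psi_{i-1}$ and there is nothing to prove.

Otherwise put $y=\Psi_{i-1}(X_i)$. Since $\Psi_{i-1}$ fixes its image,

$$\Psi_i(x)=\begin{cases}\Psi_{i-1}(x)&\text{if }\Psi_{i-1}(x)\succeq_i X_i,\\ y&\text{otherwise.}\end{cases}$$

An output of the first kind is fixed by $\Psi_i$, because it falls under the first case again. Also $\Psi_i(y)=y$, whichever case applies. This proves (b). Under the assumption of (c) we have $y=X_i$, so both kinds of output are ranked at least as high as $X_i$. ∎

The next lemma shows that an MNO's current price and exact quota stop mattering once the quota is large.

**Lemma 2**: *Let $F$ be a consistent map on $j$-states, where $j\ge1$. For every $(j-1)$-state $s$ there is a vector $G(s)$ such that*

$$F(s;c,b)=G(s)\quad\text{for all levels $c$ and all sufficiently large $b$.}$$

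*Moreover, $G$ is consistent.*

**Proof**: We use induction on the sum $b_1+\dots+b_{j-1}$ of the quotas in $s$. Every state $s^{i,c}$ has a smaller sum, so $G$ is already defined there. There are finitely many such states, and none if the sum is zero.

Hence there is a $B$ with the following property. For all $b\ge B$ and all $c$, the vectors $X_i$ with $i<j$, computed from $F$ at $(s;c,b)$, equal those computed from $G$ at $s$. Consequently

$$\Psi_{j-1}^{F,(s;c,b)}=\Psi_{j-1}^{G,s}=:\Psi\qquad(b\ge B).$$

Write $z(c,b)=F(s;c,b)$. By consistency and Lemma 1(a), $z(c,b)\in\operatorname{Im}\Psi$ for all $b\ge B$.

Now take $b\ge B$ and consider the state $(s;c,b+1)$. The vector $X_j$ at this state is the best of the vectors $z(c',b)$ with $c'\ne c$. It therefore lies in $\operatorname{Im}\Psi$. Consistency and Lemma 1(c) give

$$z(c,b+1)\succeq_j z(c',b)\qquad\text{whenever }c\ne c'. \tag{7}$$

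Let $\mu(b)=\operatorname{best}_j\{z(c,b):1\le c\le K\}$. By (7), $\mu(b+1)\succeq_j\mu(b)$. Since $P$ is finite, $\mu(b)$ is eventually constant. We define $G(s)$ to be this constant.

Given levels $c$ and $c''$, choose $c'$ different from both, which is possible since $K\ge3$. Two applications of (7) give $z(c,b+2)\succeq_j z(c',b+1)\succeq_j z(c'',b)$. Hence

$$\mu(b+2)\succeq_j z(c,b+2)\succeq_j\mu(b).$$

The ranking is strict, so $z(c,b)=G(s)$ for all $c$ and all large $b$. Finally, $G(s)\in\operatorname{Im}\Psi=\operatorname{Im}\Psi_{j-1}^{G,s}$, so $G$ is consistent. ∎

We can now state the main result.

**Proposition 1**: *For every $n\ge2$ and $K\ge3$, there are a constant $g_1$ and functions $g_2,\dots,g_n$, depending only on $n$ and $K$, with the following property. In every market there is a Pareto-optimal vector $z$ that is the outcome of the quota regulation from every initial vector, whenever*

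$$N_j\ge g_j(N_1,\dots,N_{j-1})\qquad(j=1,\dots,n). \tag{8}$$

**Proof**: Put $Z_n=V$. For $j=n,\dots,1$, let $Z_{j-1}$ be the map obtained from $Z_j$ by Lemma 2. There is only one $0$-state, so $Z_0$ is a single vector $z$.

Choose $g_j(b_1,\dots,b_{j-1})\ge0$ so that $Z_j(s;c,b)=Z_{j-1}(s)$ whenever $b\ge g_j(b_1,\dots,b_{j-1})$, for all choices of the prices. The map $V$ depends on the market only through the rankings, and there are finitely many profiles of rankings. We can therefore use the same $g_j$ for all markets. By enlarging $g_j$, we can also make it nondecreasing in each argument.

If the quotas satisfy (8), then

$$V=Z_n=Z_{n-1}=\dots=Z_0=z$$

at the corresponding states, whatever the prices.

Suppose that $d\in D(z)$. Choose quotas $b_1,\dots,b_n$ successively so that every inequality in (8) is strict. These quotas still satisfy (8) after any one of them is reduced by one.

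At the state with prices $d$ and these quotas, we therefore have $X_i=z$ for every $i$. Thus $f_i(d)=d$ for every $i$, and (6) gives the outcome $d$. But the outcome is $z$, a contradiction. Hence $D(z)$ is empty. ∎

The proof gives no explicit bound on the $g_j$. Section V obtains explicit limits for a different rule.

The assumption that only final prices matter can be relaxed. Suppose that profits accrue after every poll, that the final prices remain forever, and that no MNO earns equal profits at two vectors. Fix the market and the quotas. As the discount factor tends to one, average profits tend uniformly to final profits. For sufficiently patient MNOs, backward induction therefore selects the same final vector.

### B. Deadlock under Equal Quotas

A regulator might prefer to give every MNO the same quota. No polling order that lets the MNOs answer each other can make this work in all markets.

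**Proposition 2**: *Suppose that MNOs 1 and 2 have the same quota $N$. Suppose also that prices become final only after every MNO with unused quota has declined to move since the latest change. There are a market and an initial vector, independent of $N$, for which the outcome is not Pareto-optimal.*

**Proof**: Say that MNO 1 *leads* if $p_1\equiv p_2+1\pmod K$, and symmetrically for MNO 2. They cannot both lead, since $K\ge3$. Define the profits of these two MNOs as follows.

- A leader earns 4 and its rival earns 0.
- If $p_1=p_2=1$, both earn 1.
- If $p_1=p_2\ne1$, both earn 2.
- In all other cases both earn 0.

Every other MNO earns 1 if $p_1=p_2\ne1$, and 0 otherwise. Start from $p_1=p_2=1$.

Consider the following strategy for either of the first two MNOs. It keeps its price until its rival has changed. Afterwards, it takes the lead whenever it is polled and is not leading.

This uses at most one change for each change of the rival, so the quota suffices. Prices cannot become final before the reply is made. The strategy thus earns 1 if the rival never changes, and 4 otherwise.

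Hence each of the two MNOs can secure at least 1. If one of them changes first, its rival can secure 4 in the resulting subgame, and the first mover earns 0. So neither changes on the equilibrium path. The outcome has $p_1=p_2=1$, and every MNO earns more when $p_1=p_2=2$. ∎

## V. Number of Changes: Upper and Lower Bounds

### A. Regulation by Rounds

The deadlock above arises because an MNO that moves first falls behind in remaining changes. We can remove this effect by letting unused opportunities expire.

The *round regulation* has at most $T$ rounds. In each round, MNOs $1,\dots,n$ are polled once in this order. Prices become final after a round without any change, or after round $T$. For $T=1$, the MNOs simply set prices in sequence, which is the case that determines the outcome in [1].

For a map $U:P\to P$ and a prefix $v=(p_1,\dots,p_j)$, define its *value* $U[v]$ by backward induction:

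$$U[p]=U(p),\qquad U[v]=\operatorname{best}_{j+1}\{U[v,c]:1\le c\le K\}\quad(j<n).$$

Note that $U[v]$ equals $U(p)$ for some $p$ extending $v$. Let $U^p$ agree with $U$, except that $U^p(p)=p$. If $V_t(p)$ is the outcome from prices $p$ with $t$ rounds left, then

$$V_0(p)=p,\qquad V_{t+1}(p)=V_t^p[\emptyset]. \tag{9}$$

Fix $z\in P$. Let $H_j(t)$ be the statement that $V_t[v]=z$ for every prefix $v$ of length at most $j$.

**Lemma 3**: *For $0\le j<n$, the statements $H_j(t)$, $H_j(t+1)$ and $H_j(t+2)$ together imply $H_{j+1}(t+2)$.*

**Proof**: Fix a prefix $v$ of length $j$, and write $\succeq$ for $\succeq_{j+1}$. We first show the following.

(∗) If $H_j(\tau)$ holds, $p$ extends $v$, and $V_\tau[v,c]=z$ for some $c\ne p_{j+1}$, then $V_{\tau+1}(p)\succeq z$.

Replacing $V_\tau$ by $V_\tau^p$ changes values only at prefixes of $p$. The option $c$ therefore gives $V_\tau^p[v]\succeq z$. At every shorter prefix of $p$, all options leading away from $p$ have value $z$. Thus $V_\tau^p[\emptyset]$ is either $V_\tau^p[v]$ or $z$, which proves (∗).

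By $H_j(t)$, there is a level $c^*$ with $V_t[v,c^*]=z$. By (∗), $V_{t+1}[v,c]\succeq z$ for every $c\ne c^*$. By $H_j(t+1)$, all these values equal $z$.

There are at least two such levels, so (∗) applies at time $t+1$ to every $p$ extending $v$. Hence $V_{t+2}[v,c]\succeq z$ for every $c$. By $H_j(t+2)$, all these values equal $z$. ∎

**Proposition 3**: *In every market, if $T\ge(2n+1)K^n$, the outcome of the round regulation is Pareto-optimal and independent of $T$ and of the initial prices. Every MNO earns at least as much as it does for $T=1$.*

**Proof**: Put $z_t=V_t[\emptyset]$, and choose $c^*$ with $V_t[c^*]=z_t$. If $p_1\ne c^*$, then (9) gives $V_{t+1}(p)\succeq_1z_t$. It follows that $z_{t+1}\succeq_1z_t$. The sequence $z_t$ therefore changes at most $K^n-1$ times.

Divide the first $(2n+1)K^n$ steps into $K^n$ blocks of $2n+1$ steps. In some block, $z_t$ equals a constant $z$ for $s\le t\le s+2n+1$. By Lemma 3 and induction on $j$, $H_j(t)$ holds for $s+2j\le t\le s+2n+1$.

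Thus $V_{s+2n}$ and $V_{s+2n+1}$ are both identically $z$. By (9), so is every later $V_t$. If $d\in D(z)$, then (9) would give $V_{s+2n+1}(d)=d$. Hence $D(z)$ is empty.

For the last claim, note that $V_1$ is identically $z_0$. Suppose that all values of $V_t$ are ranked at least as high as $z_0$ by all MNOs. Then $V_{t+1}(p)$ is either such a value, or it is $p$ and is reached by all MNOs keeping their prices. In the second case, each MNO ranks $p$ at least as high as the result of a change, which is a value of $V_t$. The claim follows by induction. ∎

In particular, the extra rounds leave the profits of sequential pricing unchanged whenever these are already Pareto-optimal. For two MNOs, far fewer rounds are needed.

**Proposition 4**: *For $n=2$, the conclusions of Proposition 3 hold for all $T\ge2K$.*

**Proof**: Let $U_z(p)=p$ for $p\in D(z)$, and $U_z(p)=z$ otherwise. A *row* is a set of vectors with the same $p_1$. By (9), $V_2=U_{z_0}$. The row of $z_0$ does not meet $D(z_0)$, because MNO 2 plays a best response at $z_0$.

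Suppose that $V_t=U_z$ and that $D(z)$ is nonempty. Let $z'=U_z[\emptyset]$, and let $r$ be its row. Then $z'$ is MNO 2's best element of $D(z)$ in row $r$. Thus $D(z')\subseteq D(z)$, and row $r$ meets $D(z)$ but not $D(z')$. We show that $V_{t+2}=U_{z'}$.

First consider $V_{t+1}(p)$. If $p\in D(z)$, it equals $z'$. Otherwise, passing from $U_z$ to $U_z^p$ either leaves all row values unchanged, or changes the value of the row of $p$ to $p$. The latter requires $p\succ_2z$, and hence $z\succ_1p$, so MNO 1 selects another row. Therefore:

- $V_{t+1}(p)=z'$ outside row $r$;
- $V_{t+1}(p)\preceq_1z'$ in row $r$;
- $V_{t+1}(z')=z'$.

Now consider $V_{t+2}(p)$. If $p$ is outside row $r$, its row has value $\operatorname{best}_2\{p,z'\}$ under $V_{t+1}^p$. Row $r$ is no better for MNO 1 than $z'$, and a third row has value $z'$. Hence $V_{t+2}(p)=U_{z'}(p)$.

If $p$ is in row $r$, all other rows have value $z'$. Row $r$ can be better for MNO 1 only if its value is $p$ and $p\succ_1z'$. MNO 2 would then have preferred $p$ to the available value $z'$, so that $p\in D(z')$. This is impossible in row $r$. Hence $V_{t+2}(p)=z'=U_{z'}(p)$.

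Every two rounds thus remove at least one of the at most $K-1$ rows that meet $D(z_0)$. By time $2K$, the map $V_t$ is a constant $z$ with $D(z)$ empty. It then remains so by (9). The comparison with $T=1$ was proved above for every $T$. ∎

### B. A Lower Bound for All Timing Regulations

The next result shows that Proposition 4 cannot be improved by more than a constant factor, even with a different polling or stopping rule.

**Proposition 5**: *Consider any timing regulation under which MNO $i$ can change its price at most $N_i$ times. In the market (3), starting from $(1,\dots,1)$, the final price of MNO $i$ is at most $\max\{1,2N_i\}$. If all $N_i<K/2$, the outcome is not Pareto-optimal.*

**Proof**: Fix $i$. For an integer $\theta\ge0$, call a map $F:P\to P$ *$\theta$-flat* if the following hold for each $p_{-i}$.

- If $p_i\le\theta$, then $F_i(p)\le\theta$.
- On the range $p_i>\theta$, the vector $F_{-i}(p)$ is constant, and $F_i(p)$ is either identically $p_i$ or a constant at most $\theta$.

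The identity is $0$-flat. A $\theta$-flat map is also $\theta'$-flat for every $\theta'\ge\theta$.

The rankings in (3) are lexicographic, so a comparison depends only on the signs of the coordinate differences. For two $\theta$-flat maps and fixed $p_{-i}$, these signs are constant on $p_i>\theta$. Hence the pointwise best of finitely many $\theta$-flat maps, for any MNO, is $\theta$-flat. By (2), a poll of an MNO other than $i$ therefore preserves $\theta$-flatness.

Next let $F$ be $\theta$-flat, and consider the result of MNO $i$'s best change,

$$X(p)=\operatorname{best}_i\{F(c,p_{-i}):c\ne p_i\}.$$

Among levels $c>\theta$, the lowest available one is best for MNO $i$, and it is at most $\theta+2$. Thus $X_i(p)\le\theta+2$ for all $p$, and $X(p)$ does not depend on $p_i$ when $p_i>\theta+2$. So $X$ is $(\theta+2)$-flat.

Induction using (2) now shows that $V_h$ is $2m$-flat if MNO $i$ can make at most $m$ changes after $h$. This gives the bound on its final price.

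If all $N_i<K/2$, every final price is below $K$. Raising all prices by one level then increases every profit in (3). ∎

## VI. Role of the Regulator

Pareto-optimality among MNOs need not benefit users. To measure the effect, we return to the demand model of [1], [2], now with $n$ MNOs.

There is a mass $M$ of users, with types $\alpha$ uniform on $[0,1]$. An MNO with capacity $k>0$ and demand $d$ has quality $q=1-d/(kM)$. A user joins the cheapest MNO satisfying $p\le\alpha\le q$ and obtains $\alpha-p$. Equal prices are resolved by a fixed priority. Prices lie in $\{\varepsilon,\dots,K\varepsilon\}$, where $\varepsilon=1/(K+1)$.

Number the MNOs in the order in which users consider them. MNO $r$ serves the types in $[y_r,q_r]$, where $q_0=0$ and

$$y_r=\max\{p_r,q_{r-1}\},\qquad q_r=\frac{k_r+y_r}{k_r+1}. \tag{10}$$

Capacity costs are sunk, so its profit is $Mp_r(q_r-y_r)$. Let $W$ denote the total surplus of the users.

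**Proposition 6**: *In this market, every Pareto-optimal price vector satisfies*

$$\frac WM\le\frac12\max_i k_i+n\varepsilon.$$

*In particular, the bound applies to the outcomes in Propositions 1 and 3.*

**Proof**: Put $s_r=y_r-p_r$ and $\ell_r=q_r-y_r$. By (10), $y_r<1$ and $0<\ell_r\le k_r$.

Suppose that $s_r\ge\varepsilon$, and that either $r=n$ or $p_{r+1}\ge p_r+2\varepsilon$. Raising $p_r$ by $\varepsilon$ is then feasible and changes neither the order of the MNOs nor any served interval. It increases one profit and leaves the others unchanged, contradicting Pareto-optimality.

Hence either $s_r<\varepsilon$, or $r<n$ and $p_{r+1}\le p_r+\varepsilon$. In the second case $s_r\le s_{r+1}+\varepsilon$, because $y_r\le y_{r+1}$. Downward induction gives $s_r\le n\varepsilon$ for all $r$. Since $\sum_r\ell_r\le1$,

$$\frac WM=\sum_r\Big(\frac{\ell_r^2}{2}+s_r\ell_r\Big)\le\frac12\max_i k_i+n\varepsilon.\qquad ∎$$

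Suppose that $n$ MNOs share a total capacity $\kappa$ equally and that $\varepsilon\le1/n^2$. Then $W/M\le(\kappa+2)/(2n)$, which tends to zero as $n$ grows. A monopolist with the same capacity and unrestricted prices charges $1/2$ and leaves users $W/M=\kappa^2/(8(\kappa+1)^2)$. For large $n$, users are therefore worse off with the regulated competitors than with a single-price monopoly. The MNOs together approach perfect price discrimination.

Our results also suggest a safeguard. Add a representative of the users as participant $n+1$, with payoff $W$ and $K$ messages that have no effect on the market. Proposition 3 applies to this enlarged game. Its outcome is Pareto-optimal for MNOs and users together, and gives users at least the welfare of a single round. This does require a participant who knows user welfare.

## VII. Conclusions

A limit on price changes can guarantee Pareto-optimality for the MNOs in every finite market with at least three price levels, complete information and fixed tie-breaking. Quotas achieve this when they are sufficiently staggered and combined with rights of reply, while equal quotas can produce a deadlock. Opportunities that expire after each round give the same guarantee with equal treatment and an explicit limit.

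Two questions remain open: how small the staggered quotas can be, and whether ordinary cyclic polling can replace our list. For policy, the guarantee calls for caution, since it concerns only those who take part in the procedure.
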